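\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\hnorm}[1]{\left\lVert #1\right\rVert_{\cH}}
\newcommand{\scalar}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
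\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Short Proof of an Exponential Inequality in Hilbert Spaces\\ for Strongly Mixing Spatial Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exponential inequality of \cite{krebs} for Hilbert space-valued random fields with exponentially decaying $\alpha$-mixing coefficients. The sum is written as an exact average of sums over the translates of one periodic set with gaps, so that the observations in the gaps never have to be estimated. The argument also raises the exponent from $2\gamma/(2+3\gamma)$ to $\gamma/(1+\gamma)$, where $\gamma$ is the tail exponent, and it needs no condition on the shape of the index set. We make explicit how the constants depend on the size of the deviation. Such a dependence occurs only in lattice dimension one, where it is unavoidable.\medskip\\
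\noindent{\bf Keywords:} Bernstein inequality; Functional data; Random fields; Strong mixing\\
\noindent{\bf MSC 2020:} Primary: 60E15; 60G60. Secondary: 60B11; 62M40
\end{abstract}

This note is concerned with the tails of sums of dependent random variables which are indexed by the lattice $\Z^N$ and take values in a Hilbert space. Bounds of this kind are a basic tool in the statistics of functional data, see \cite{bosq}. \citet[Theorem 2.3]{krebs} gives such a bound under exponential $\alpha$-mixing and applies it to functional kernel regression. Our purpose is to prove this theorem in a simpler way. The results of that paper for $\mathcal{C}$-weakly dependent processes are not treated here.

Several related inequalities are available. \cite{valenzuela} use blocking for real-valued $\alpha$-mixing fields. \cite{blanchard} and \cite{mirzaei} treat vector-valued sequences under $\mathcal{C}$-mixing and $\beta$-mixing, respectively. The closest work is \cite{mpr09}, who prove a Bernstein inequality for bounded, exponentially $\alpha$-mixing sequences; see \cite{dkmw} for a recent application and \cite{mpr11} for unbounded variables.

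\cite{mpr09} delete intervals on many scales and show by a dyadic recursion that the Laplace transform almost factorizes on the remaining Cantor-like set. Much of the work lies in the two steps around this recursion. First, the smallest pieces need a separate blocking lemma. Second, the deleted observations have to be put back, either by bounding them in absolute value or by repeating the construction on the deleted set and aggregating the results. \cite{krebs} carries out the blocking, the recursion and the first way of putting back in all $N$ coordinates at once.

We keep the dyadic recursion, in a single coordinate, and dispense with both other steps. The gaps are placed periodically, so that every observation is covered equally often by the translates of the remaining set. The full sum is then an average of rescaled sums with gaps, and convexity takes care of the deleted observations. Moreover, the smallest pieces are so short that the bound $e^y\le 1+y+y^2$ suffices for them. Averaging under the exponential is the method of \citet[Section 5]{hoeffding}, developed for fractional covers by \cite{janson}. Averaging over shifted dyadic grids to discard bad positions is also familiar from harmonic analysis, see \cite{hytonen}. What we add is the combination of this device with the recursion. The passage to Hilbert spaces uses a finite-dimensional projection, as in \cite{bosq} and \cite{krebs}, and a standard net argument.

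Section~\ref{Sec1} fixes the notation. Section~\ref{Sec2} contains the inequalities for real-valued and for Hilbert space-valued fields. In Section~\ref{Sec3} we read off the theorem of \cite{krebs} and compare the rates. The two classical covariance inequalities on which the argument relies are proved in the Appendix.

\section{Strong mixing for spatial processes}\label{Sec1}

Let $N\ge1$ and let $Z=\{Z_s:s\in\Z^N\}$ be a random field, not necessarily stationary. For $n\in\N_+^N$ and a finite set $T\subseteq\Z^N$ we write
\[
I_n\coloneqq\prod_{i=1}^N\{1,\dots,n_i\},\qquad S(T)\coloneqq\sum_{s\in T}Z_s,\qquad S_n\coloneqq S(I_n),\qquad w_n\coloneqq|I_n|^{(N-1)/N}\log|I_n|.
\]
We always assume that $|I_n|\ge2$. The $L^q$-norm of a real random variable $U$ is $\norm{U}_q$.

For two $\sigma$-algebras put $\alpha(\cF,\cG)\coloneqq\sup\{|\p(F\cap G)-\p(F)\p(G)|:F\in\cF,\,G\in\cG\}$. Let $\alpha(k)$ be the supremum of $\alpha(\sigma(Z_s:s\in I),\sigma(Z_s:s\in J))$ over all $I,J\subseteq\Z^N$ whose distance in the maximum norm is at least $k$. Our dependence assumption is that for certain $c_0,c_1>0$
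\begin{equation}\label{Mixing}
\alpha(k)\le c_0\exp(-c_1k),\qquad k\ge1.
\end{equation}
It is inherited by every field of the form $\{f_s(Z_s):s\in\Z^N\}$ with measurable $f_s$. The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $N,c_0,c_1$ and, in the Hilbert space setting, on the parameters in \eqref{Tails} below.

If $Z$ is real-valued and centered, then summing the covariance bound of Lemma~\ref{Covariance}(b) gives
\begin{equation}\label{Variance}
\E{S(T)^2}\le\Big(1+8\sum_{t\in\Z^N\setminus\{0\}}\alpha(\norm{t}_{\max})^{1/2}\Big)\,|T|\,\sup_s\norm{Z_s}_4^2\le C\,|T|\,\sup_s\norm{Z_s}_4^2 .
\end{equation}

\section{Exponential inequalities for \texorpdfstring{$\alpha$}{alpha}-mixing fields by averaging over translates}\label{Sec2}

The main step is the following bound on the Laplace transform in the real-valued case.

\begin{proposition}\label{Laplace}
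Let $Z$ be a centered real-valued field which satisfies \eqref{Mixing} and $|Z_s|\le B$ for some $B>0$. Let $v$ be such that $\E{S(T)^2}\le v|T|$ for all $T\subseteq I_n$. There is a constant $A$, depending only on $c_1$, such that
\begin{equation}\label{LaplaceEq}
\log\E{\exp(\beta S_n)}\le4\beta^2v|I_n|+\frac{2c_0}{|I_n|}\qquad\text{for }0<\beta\le\frac{1}{ABw_n}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $n_1$ is the largest coordinate of $n$. Then each slice $\{s\in I_n:s_1=i\}$ has at most $|I_n|^{(N-1)/N}$ points. Define the integers
\[
k\coloneqq\lceil\log_2|I_n|\rceil,\qquad g_j\coloneqq\Big\lceil\frac{2^{j+1}+2k}{c_1}\Big\rceil\quad(0\le j\le k),\qquad \ell\coloneqq\Big\lceil2\sum_{j=0}^k2^{-j}g_j\Big\rceil .
\]
We have $\ell\le(16/c_1+5)k$, so we can fix $A=A(c_1)$ with $2\ell\le A\log|I_n|$.

\emph{Averaging.} Delete $g_j$ consecutive integers starting at every multiple of $2^j\ell$. What remains is
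\[
K\coloneqq\{i\in\Z:\ (i\bmod2^j\ell)\ge g_j\ \text{ for }j=0,\dots,k\}.
\]
This set has period $L\coloneqq2^k\ell$ and density $\theta\ge1-\sum_jg_j/(2^j\ell)\ge1/2$. Every $s\in I_n$ lies in exactly $\theta L$ of the sets $T_u\coloneqq\{s\in I_n:s_1+u\in K\}$, $u=0,\dots,L-1$. Hence, with $\lambda\coloneqq\beta/\theta\le2\beta$,
\[
\beta S_n=\frac1L\sum_{u=0}^{L-1}\lambda S(T_u),\qquad\text{and by convexity}\qquad\E{\exp(\beta S_n)}\le\max_{0\le u<L}\E{\exp(\lambda S(T_u))}.
\]

\emph{Halving.} Fix $u$. An interval of level $j$ is one of the form $D=[r2^j\ell,(r+1)2^j\ell)$ with $r\in\Z$. For such an interval put
\[
T(D)\coloneqq\{s\in T_u:s_1+u\in D\},\qquad M(D)\coloneqq\E{\exp(\lambda S(T(D)))}.
\]
Jensen's inequality gives $M(D)\ge1$. Since $T(D)$ meets at most $2^j\ell$ slices,
\begin{equation}\label{SupBound}
|\lambda S(T(D))|\le2\beta B\,2^j\ell\,|I_n|^{(N-1)/N}\le2^j\beta ABw_n\le2^j .
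\end{equation}
At level $0$ we can therefore use $e^y\le1+y+y^2$ for $|y|\le1$ and obtain $M(D)\le\exp(\lambda^2v|T(D)|)$.

Let $D$ have level $j+1$, where $0\le j\le k$, and let $D'$ and $D''$ be its left and right half. The first $g_j$ integers of $D''$ are not in $K$, so the distance between $T(D')$ and $T(D'')$ is at least $g_j$. By Lemma~\ref{Covariance}(a), \eqref{SupBound} and the choice of $g_j$,
\[
M(D)\le M(D')M(D'')+c_0\exp(-c_1g_j+2^{j+1})\le(1+c_0e^{-2k})\,M(D')M(D'').
\]
As $n_1\le L$, we have $T_u=T([0,2L))$. The interval $[0,2L)$ has level $k+1$ and is cut into intervals of level $0$ by $2^{k+1}-1$ halvings. Consequently,
\[
\log\E{\exp(\lambda S(T_u))}\le\lambda^2v|T_u|+2^{k+1}c_0e^{-2k}\le4\beta^2v|I_n|+2c_0/|I_n| ,
\]
where we used $e^2\ge4$ and $2^k\ge|I_n|$.
\end{proof}

Although we do not need it below, Proposition~\ref{Laplace} contains the scalar estimate of \citet[Proposition 2.1]{krebs}. Indeed, we can take $v=CB^2$ by \eqref{Variance}, and we claim that
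\[
\log\E{\exp(\beta S_n)}\le C(\beta B)^2|I_n|w_n\qquad\text{for every }\beta>0 .
\]
If $\beta B|I_n|\le1$, this follows from $e^y\le1+y+y^2$. If $\beta ABw_n\ge1$, it follows from $S_n\le B|I_n|$. Otherwise \eqref{LaplaceEq} applies and $1/|I_n|\le(\beta B)^2|I_n|$. So the two exponential remainder terms and the restriction on $\beta$ in that estimate can be omitted.

\begin{corollary}\label{Bernstein}
Under the assumptions of Proposition~\ref{Laplace}, for all $p>0$
\[
\p\Big(S_n\ge5\sqrt{pv|I_n|}+5ApBw_n\Big)\le e^{c_0-p}.
\]
\end{corollary}

\begin{proof}
Define $\beta$ by $1/\beta=\sqrt{v|I_n|/p}+ABw_n$. Then \eqref{LaplaceEq} applies and its right-hand side is at most $4p+c_0$. The event in question is $\{\beta S_n\ge5p\}$, so Markov's inequality gives the claim.
\end{proof}

We turn to Hilbert space-valued fields. The moment and tail conditions in the next theorem are those of \cite{krebs}.

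\begin{theorem}\label{Hilbert}
Let $\cH$ be a separable real Hilbert space with orthonormal basis $e_1,e_2,\dots$. Let $Z$ be a centered $\cH$-valued field which satisfies \eqref{Mixing}. Assume that there are $d_0,d_1,\kappa_0,\kappa_1,\gamma>0$ such that for all $s\in\Z^N$, $j\ge1$ and $z>0$
\begin{equation}\label{Tails}
\E{\scalar{Z_s}{e_j}^2}\le d_0\exp(-d_1j),\qquad\p(\hnorm{Z_s}\ge z)\le\kappa_0\exp(-\kappa_1z^\gamma).
\end{equation}
Then for all $p\ge1$
\begin{equation}\label{HilbertEq}
\p\Big(\hnorm{S_n}>C\big\{\sqrt{p|I_n|}+p\,(p+\log|I_n|)^{1/\gamma}\,w_n\big\}\Big)\le Ce^{-p}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{Tails}, $\E{\hnorm{Z_s}^6}\le C$. Set $m\coloneqq\lceil4p/d_1\rceil$ and $B\coloneqq(2(p+\log|I_n|)/\kappa_1)^{1/\gamma}$. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_m$. Put $Z_s'\coloneqq Z_s\ind{\hnorm{Z_s}<B}$ and $S_n'\coloneqq\sum_{s\in I_n}(Z_s'-\E{Z_s'})$. Then
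\begin{equation}\label{Split}
\hnorm{S_n}\le\hnorm{S_n-PS_n}+\hnorm{S_n-S_n'}+\hnorm{PS_n'}.
\end{equation}
The Cauchy--Schwarz inequality gives $\mathbb{E}[\scalar{Z_s}{e_j}^4]\le\mathbb{E}[\scalar{Z_s}{e_j}^2]^{1/2}\,\mathbb{E}[\hnorm{Z_s}^6]^{1/2}\le Ce^{-d_1j/2}$. We apply \eqref{Variance} to each coordinate and find
\[
\E{\hnorm{S_n-PS_n}^2}\le C|I_n|\sum_{j>m}e^{-d_1j/4}\le C|I_n|e^{-p}.
\]
Since the $Z_s$ are centered, another application of the Cauchy--Schwarz inequality yields
\[
\E{\hnorm{S_n-S_n'}}\le2\sum_{s\in I_n}\E{\hnorm{Z_s}\ind{\hnorm{Z_s}\ge B}}\le C|I_n|e^{-\kappa_1B^\gamma/2}=Ce^{-p}.
\]
By Markov's inequality, the first two terms in \eqref{Split} are thus both at most $\sqrt{|I_n|}$ outside an event of probability $Ce^{-p}$.

For the third term, let $\cN$ be a maximal set of unit vectors in $P\cH$ with mutual distances greater than $1/2$. The balls of radius $1/4$ around these vectors are disjoint and lie in a ball of radius $5/4$, so $|\cN|\le5^m\le e^{2m}$. By maximality, every unit vector in $P\cH$ is within distance $1/2$ of $\cN$, whence $\hnorm{PS_n'}\le2\max_{a\in\cN}\scalar{S_n'}{a}$. For each $a\in\cN$, the variables $\scalar{Z_s'-\E{Z_s'}}{a}$ are centered, bounded by $2B$ and have $L^4$-norm at most $C$. By \eqref{Variance}, Corollary~\ref{Bernstein} applies to them with $v=C$. We use it with $p+2m\le Cp$ in place of $p$ and obtain
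\[
\p\Big(\hnorm{PS_n'}>C\big\{\sqrt{p|I_n|}+pBw_n\big\}\Big)\le|\cN|\,e^{c_0-p-2m}\le e^{c_0-p}.
\]
Together with \eqref{Split}, this proves \eqref{HilbertEq}.
\end{proof}

\section{Application to the deviations of the sample mean}\label{Sec3}

It remains to choose $p$. Inequalities \eqref{K1} and \eqref{K2} below are the two assertions of \citet[Theorem 2.3]{krebs}. There, $\epsilon$ is fixed before the constants are chosen, $A_1$ may grow polynomially in $|I_n|$ if $\gamma<1$, and the sides of $I_n$ are assumed to be comparable. We do not need the last assumption.

\begin{theorem}\label{Main}
Let $Z$ be as in Theorem~\ref{Hilbert} and let $\epsilon>0$. Put $R_n\coloneqq|I_n|^{1/N}/(\log|I_n|)^2$. Then
\begin{equation}\label{K1}
\p\big(|I_n|^{-1}\hnorm{S_n}\ge\epsilon\big)\le A_1\exp\big\{-A_2(\epsilon R_n)^{2\gamma/(2+3\gamma)}\big\},
\end{equation}
and, if $\gamma\ge1$,
\begin{equation}\label{K2}
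\p\big(|I_n|^{-1}\hnorm{S_n}\ge\epsilon\big)\le A_1\exp\big\{-A_2(\epsilon R_n)^{2/5}\big\}\Big[\epsilon^{-2}+(\epsilon R_n)^{2/5}+R_n^{1/5}\epsilon^{-4/5}\Big].
\end{equation}
Here
\[
A_1=\begin{cases}C&\text{if }\gamma\ge1,\\ C|I_n|&\text{if }\gamma<1,\end{cases}\qquad\qquad
A_2=\begin{cases}c&\text{if }N\ge2,\\ c\min\{1,\epsilon\}&\text{if }N=1,\end{cases}
\]
and with these constants \eqref{K1} even holds with the exponent $\gamma/(1+\gamma)$. If $N=1$ and $\epsilon\ge|I_n|^{-\tau}$, where $\tau\coloneqq(2+\gamma)/(4+4\gamma)$, then \eqref{K1} and \eqref{K2} also hold with $A_2=c$.
\end{theorem}

\begin{proof}
Write $x\coloneqq\epsilon R_n$, $\rho\coloneqq2\gamma/(2+3\gamma)$ and $p\coloneqq\eta\min\{\epsilon^2|I_n|,\,x^{\gamma/(1+\gamma)}\}$ for a small constant $\eta>0$. We claim that
\begin{equation}\label{TwoTerms}
\p\big(|I_n|^{-1}\hnorm{S_n}\ge\epsilon\big)\le A_1e^{-p}.
\end{equation}
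This is trivial if $p<1$, and also if $\gamma<1$ and $p<\log|I_n|$. In all other cases $(p+\log|I_n|)^{1/\gamma}\le Cp^{1/\gamma}\log|I_n|$. The threshold in \eqref{HilbertEq}, divided by $|I_n|$, is then at most
\[
C\big\{\sqrt{p/|I_n|}+p^{1+1/\gamma}/R_n\big\}\le C\big\{\eta^{1/2}+\eta^{1+1/\gamma}\big\}\,\epsilon .
\]
For small $\eta$ this is less than $\epsilon$, which proves \eqref{TwoTerms}.

If $x<1$, all assertions are trivial for large $C$; for \eqref{K2} note that then $\epsilon^{-2}>R_n^2\ge c$. So let $x\ge1$, which implies $x\ge x^{\gamma/(1+\gamma)}\ge x^\rho$. We have $\epsilon^2|I_n|\ge cx^2$ if $N\ge2$ and $\epsilon^2|I_n|\ge c\,\epsilon x$ if $N=1$. Hence $p\ge A_2x^{\gamma/(1+\gamma)}$, and \eqref{K1} follows with either exponent. If $N=1$ and $\epsilon\ge|I_n|^{-\tau}$, then $\epsilon^2|I_n|\ge(\epsilon|I_n|)^\rho\ge cx^\rho$ because $\tau=(1-\rho)/(2-\rho)$, and so $p\ge cx^\rho$. Finally, \eqref{K1} implies \eqref{K2}, since $\rho\ge2/5$ for $\gamma\ge1$ and the square bracket is at least $x^{2/5}\ge1$.
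\end{proof}

The distinction between $N=1$ and $N\ge2$ is necessary. For $N=1$, the theorem of \cite{krebs} cannot be read as holding uniformly in $\epsilon$, and the exponent $\tau$ is the largest possible in \eqref{K1}. To see this, let $Z_s=\xi_se_1$ with independent symmetric signs $\xi_s$; this field satisfies the assumptions for every $\gamma$. For $\epsilon=n^{-1/2}$, the probability has a positive limit by the central limit theorem. In contrast, the right-hand sides of \eqref{K1} and \eqref{K2} tend to zero if $A_2$ is fixed and $A_1$ is polynomial in $n$ and $1/\epsilon$. More generally, let $\epsilon=n^{-t}$ with $\tau<t\le1/2$. The entropy lower bound for a single binomial probability shows that the left-hand side of \eqref{K1} is at least $(n+1)^{-1}\exp(-9n^{1-2t})$. Since $1-2t<(1-t)\rho$, inequality \eqref{K1} again fails for such constants.

This restriction does not affect the use of \eqref{K2} in the regression result of \citet[Theorem 4.3]{krebs}. For $N=1$, that proof needs deviations $\epsilon$ of order at least $|I_n|^{-2/7}$, and one may take $\gamma=1$ there, for which $\tau=3/8$.

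We close by comparing the rates with those known for real-valued sequences. The exponent $\gamma/(1+\gamma)$ is the one obtained by \cite{mpr11} under exponential mixing. So under \eqref{Tails}, the infinite dimension costs nothing in the exponent. The smaller value $2\gamma/(2+3\gamma)$ arises when each of the first $m$ coordinates is controlled at the level $\epsilon/\sqrt m$, and the net avoids this factor $\sqrt m$. For $N=1$, Corollary~\ref{Bernstein} is the Bernstein inequality of \citet[Theorem 2]{mpr09} with $\log n$ in place of $(\log n)^2$, at the price of a constant factor in front of the exponential. \cite{adamczak} obtains a single logarithm for geometrically ergodic Markov chains; we are not aware of an earlier bound of this form for general exponentially $\alpha$-mixing sequences. For $N\ge2$, the effective sample size $|I_n|^{1/N}$ has a simple meaning in our proof: it is a lower bound for the number of slices of $I_n$ along its longest side.

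\appendix
\section{Appendix}

The following inequalities go back to \cite{ibragimov} and \cite{davydov}. For completeness we include the standard proof by Hoeffding's covariance identity, cf.\ \cite{rio}.

\begin{lemma}\label{Covariance}
Let $U$ and $V$ be real random variables and $\alpha\coloneqq\alpha(\sigma(U),\sigma(V))$.
\begin{itemize}
\item[(a)] If $0\le U\le a$ and $0\le V\le b$, then $|\Cov(U,V)|\le\alpha ab$.
\item[(b)] If $U,V\in L^4$, then $|\Cov(U,V)|\le8\alpha^{1/2}\norm{U}_4\norm{V}_4$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $U=\int_\R(\ind{U>x}-\ind{0>x})\,dx$, and likewise for $V$. By Fubini's theorem, $\Cov(U,V)$ is the integral over $\R^2$ of $h(x,y)\coloneqq\Cov(\ind{U>x},\ind{V>y})$, and $|h|\le\alpha$. In case (a), $h$ vanishes outside $[0,a]\times[0,b]$. In case (b), we may assume $\norm{U}_4=\norm{V}_4=1$. Then $|h(x,y)|\le\min\{\p(U>x),\p(U\le x)\}\le x^{-4}$, and similarly $|h(x,y)|\le y^{-4}$. Integrating with respect to $r=\max\{|x|,|y|\}$ gives the bound $\int_0^\infty8r\min\{\alpha,r^{-4}\}\,dr=8\alpha^{1/2}$.
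\end{proof}

\end{document}
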